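# A Short Analysis of CLUCB via Lipschitz Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Chen, Lin, King, Lyu and Chen on *combinatorial pure exploration (CPE)*, which bounds the sample complexity of their CLUCB algorithm by the gaps of the arms and the width of the decision class. The algorithm, its confidence radius and the assumptions are unchanged, and our explicit bound is slightly smaller than theirs. We regard the gap of an arm as a function of the weight vector. A single exchange shows that this function is Lipschitz, with the width as constant. The sampling rule is then analyzed by one chain of inequalities, with no case distinction and no construction of intermediate solutions. Since the width enters only as a Lipschitz constant, the same proof gives a stronger bound for some decision classes.

## 1 Introduction

In a pure exploration bandit problem, a learner samples noisy arms in order to make one good decision at the end. When the arms are the edges of a graph, that decision may be a spanning tree, a matching or a path. Chen et al. [5] introduced the CPE problem to treat all such tasks together. They also proposed CLUCB, an algorithm that sees the feasible decisions only through a maximization oracle. Their main theorem says that, with high probability, CLUCB finds the best decision after $\tilde O(\mathrm{width}(\mathcal M)^2\mathbf H)$ samples. Here $\mathbf H$ is the sum of the inverse squared gaps of the arms.

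The difficulty of this theorem lies in one deterministic claim: while the confidence intervals are valid, CLUCB does not pull an arm whose radius is small compared with its gap. The sampling rule controls only the radii of the arms on which two candidate solutions differ. All other arms may be very poorly estimated, and they influence the gap as well.

The original proof of the claim [5, Lemma 10] interpolates between the two candidates and the true optimum. It has two cases and uses three exchange sets, several auxiliary lemmas and 36 numbered equations. Later analyses of variants of CLUCB quote the claim [6, 9], and we know of no shorter proof of it in the literature.

**Our results.** We prove the theorem in full (Theorem 1), using no outside result except the sub-Gaussian tail bound. Apart from a routine union bound and a routine count, the proof has two steps.

1. The signed gap of each arm is a $\mathrm{width}(\mathcal M)$-Lipschitz function of the weights in the maximum norm (Lemma 1). This is our only use of the exchange property.
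2. If an arm of radius $r$ is pulled, then three changes to the true weights drive its signed gap to zero or below (Lemma 3). Two of the changes have sizes at most $2r$ and $r$. The remaining one involves all the poorly estimated arms, but it cannot decrease the gap, so its size does not matter.

Together these bound the gap of the pulled arm by $3\,\mathrm{width}(\mathcal M)\,r$. The argument never asks whether that arm belongs to the optimal set, which is why it needs no cases. It also lets us replace the width by the best Lipschitz constant of each gap, which can be $2$ when the width is $n$ (Section 3.2).

## 2 Problem Formulation

We work in the fixed confidence setting of [5]. There are $n$ arms. Each pull of arm $e\in[n]$ returns an independent sample from an unknown distribution with mean $w(e)$. The distributions are $R$-sub-Gaussian for a known $R>0$, meaning that a sample $X$ of arm $e$ satisfies $\mathbb E\exp(\lambda(X-w(e)))\le\exp(R^2\lambda^2/2)$ for all real $\lambda$.

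For $v\in\mathbb R^n$ and $S\subseteq[n]$, write $v(S)=\sum_{i\in S}v(i)$. A *decision class* is a nonempty family $\mathcal M\subseteq2^{[n]}$. As in [5], the maximizer $M_*$ of $w(\cdot)$ over $\mathcal M$ is assumed to be unique. Given $\delta\in(0,1)$, the learner pulls arms adaptively and must output $M_*$ with probability at least $1-\delta$. The number of pulls is denoted by $T$.

## 3 Algorithm, Signed Gaps and Sample Complexity

This section recalls the algorithm and the complexity measures of [5] and states the theorem. The complete proof is in Appendix A.

**Oracle.** On input $v\in\mathbb R^n$, the function $\mathrm{Oracle}(v)$ returns some maximizer of $v(\cdot)$ over $\mathcal M$.

**Algorithm.** After $t$ pulls in total, let $T_t(e)$ be the number of pulls of arm $e$ and let $\bar w_t(e)$ be its empirical mean. The confidence radius is

$$\mathrm{rad}_t(e)=R\sqrt{\frac{2\log(4nt^3/\delta)}{T_t(e)}}.$$

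We write $\triangle$ for the symmetric difference. All ties are broken arbitrarily.

> **Algorithm 1** (CLUCB [5]). Pull every arm once. Then, in rounds $t=n,n+1,\dots$:
>
> 1. Let $M_t=\mathrm{Oracle}(\bar w_t)$.
> 2. Let $\tilde w_t$ equal $\bar w_t-\mathrm{rad}_t$ on $M_t$ and $\bar w_t+\mathrm{rad}_t$ outside $M_t$.
> 3. Let $\tilde M_t=\mathrm{Oracle}(\tilde w_t)$.
> 4. If $\tilde w_t(\tilde M_t)=\tilde w_t(M_t)$, stop and return $M_t$. Otherwise pull an arm of largest radius in $M_t\triangle\tilde M_t$.

### 3.1 Sample complexity

**Signed gap.** Call an arm $e$ *free* if some member of $\mathcal M$ contains it and some member omits it. The *signed gap* of a free arm at a weight vector $v\in\mathbb R^n$ is

$$g_e(v)=\max_{S\in\mathcal M:\,e\in S}v(S)\;-\max_{S\in\mathcal M:\,e\notin S}v(S).\tag{1}$$

The gap defined in [5] is $\Delta_e=|g_e(w)|>0$ for a free arm, and $\Delta_e=\infty$ for any other arm. The hardness is $\mathbf H=\sum_{e}\Delta_e^{-2}$.

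**Width.** The width of $\mathcal M$ is the least integer $k\ge0$ with the following exchange property. For all $A,B\in\mathcal M$ and $e\in A\setminus B$, there are sets $b_-\subseteq A\setminus B$ and $b_+\subseteq B\setminus A$ such that $e\in b_-$, $|b_-|+|b_+|\le k$, and

$$A'=(A\setminus b_-)\cup b_+\in\mathcal M,\qquad B'=(B\setminus b_+)\cup b_-\in\mathcal M.\tag{2}$$

This is the definition of [5], where a collection of such pairs $(b_+,b_-)$ is called an exchange class. The width is always at most $n$.

**Theorem 1.** *Consider any instance as in Section 2 and any $\delta\in(0,1)$. Put $\tilde{\mathbf H}=\max\{1,\;R^2\,\mathrm{width}(\mathcal M)^2\,\mathbf H\}$. With probability at least $1-\delta$, CLUCB stops, returns $M_*$, and satisfies*

$$T\le 2n+108\,\tilde{\mathbf H}\log\big(216\,n\tilde{\mathbf H}/\delta\big).\tag{3}$$

The explicit form of the original theorem is $T\le2n+499\,\tilde{\mathbf H}\log(4n\tilde{\mathbf H}/\delta)$ [5, Eq. (57)]. Since $216<4^4$ and $4\cdot108<499$, Eq. (3) implies that bound for all values of the parameters.

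Theorem 1 of [5] abbreviates the explicit bound as

$$T\le O\big(R^2\,\mathrm{width}(\mathcal M)^2\,\mathbf H\log(nR^2\mathbf H/\delta)\big).$$

This form treats $R^2\mathbf H$ as large and suppresses the additive $O(n)$, which the initial pulls make unavoidable. Precisely, if $n\ge2$ and $R^2\mathbf H\ge1$, then the second term of Eq. (3) has the displayed order, because $1\le\mathrm{width}(\mathcal M)\le n$.

### 3.2 A refinement and an example

This subsection is not needed for Theorem 1. For a free arm $e$, let $L_e$ be the least constant such that $|g_e(u)-g_e(v)|\le L_e\|u-v\|_\infty$ for all $u,v$. Lemma 1 says that $L_e\le\mathrm{width}(\mathcal M)$, and our proof uses no other property of the width.

**Corollary 1.** *Theorem 1 remains true with $\tilde{\mathbf H}=\max\{1,\;R^2\sum_{e\text{ free}}L_e^2\Delta_e^{-2}\}$.*

**Example 1.** Let $n\ge3$ be odd, and let $\mathcal M$ consist of $\emptyset$ and all sets of odd size. Take $A=[n]$ and $B=\emptyset$ in Eq. (2). Then $b_-$ is nonempty, and both $b_-$ and its complement belong to $\mathcal M$. This forces $b_-=[n]$, so the width is $n$.

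On the other hand, fix $e$ and $v$, and put $Q=\{i\ne e:v(i)>0\}$ and $\mu=\min_{i\ne e}|v(i)|$. In each maximum of Eq. (1), the best choice of arms other than $e$ is $Q$ if that choice is feasible. Otherwise it is $Q$ with one arm added or removed, at a loss of $\mu$. So $g_e(v)$ equals $v(e)$ if $Q$ is empty, $v(e)-\mu$ if $|Q|$ is odd, and $v(e)+\mu$ otherwise.

Thus every linear piece of the continuous function $g_e$ has a gradient of $\ell_1$-norm at most $2$, and $L_e\le2$. For this class, Corollary 1 replaces $n^2\mathbf H$ by at most $4\mathbf H$.

## 4 Related Work

The CPE problem, CLUCB, the width and the theorem are due to Chen et al. [5]. Our Lemma 3 has the conclusions of their Lemmas 9 and 10, and our contribution is its proof. The concentration and counting steps are standard and follow their outline. Jiang, Li and Qiao [9] obtain a better logarithmic factor by changing the confidence radius, and they invoke Lemma 10 of [5] to bound the number of pulls. Du, Kuroki and Chen [6] similarly invoke its PAC extension.

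The closest argument to ours is the analysis by Huang, Ok, Li and Chen [8] of a different algorithm, COCI. They measure how far the weights can move in the maximum norm before the optimal decision changes on a given arm. For linear rewards they bound this distance below by $\Delta_e/\mathrm{width}(\mathcal M)$, so that COCI matches the guarantee of CLUCB. Lemma 1 extends this from the sign of $g_e$ near $w$ to its value at any two points. Our vector $x$ in Lemma 3 is analogous to an intermediate vector in their proof.

Their argument does not give Theorem 1. COCI pulls the most uncertain arm among *all* arms whose status varies over the confidence box, and its analysis uses the fact that every other arm has a fixed status there. CLUCB inspects a single symmetric difference and has no such property. Our vectors $y$ and $z$ deal with this difference.

Other algorithms, with guarantees in terms of other complexity measures, are given in [2, 4, 7]. In the sensitivity analysis of combinatorial optimization, the quantities $|g_e|$ are known as tolerances; see [3] for tolerances and stability radii. The map $S\mapsto S\triangle M$ used in Lemma 3 is the usual twisting of a set system, familiar from delta-matroids [1].

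## 5 Conclusion

The sample complexity of CLUCB follows from two elementary facts: signed gaps are Lipschitz, and lowering weights cannot raise a maximum. Only the first depends on the structure of the decision class. Separating the two removes the interpolation argument from the analysis, and it turns any better Lipschitz estimate into a better guarantee for the same algorithm.

## A Analysis of CLUCB (Theorem 1)

**Notations.** We write $k=\mathrm{width}(\mathcal M)$. Inequalities and minima of vectors are taken coordinatewise.

### A.1 Preparatory Lemma

**Lemma 1** (Gaps are Lipschitz). *For every free arm $e$ and all $u,v\in\mathbb R^n$,*

$$|g_e(u)-g_e(v)|\le k\,\|u-v\|_\infty.\tag{4}$$

*Proof.* Let $A$ maximize $u$ among the members of $\mathcal M$ that contain $e$. Let $B$ maximize $v$ among those that omit $e$. Take $A'$ and $B'$ from Eq. (2). Since $A'$ omits $e$ and $B'$ contains $e$,

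$$
\begin{aligned}
g_e(u)&\le u(A)-u(A')=u(b_-)-u(b_+),\\
g_e(v)&\ge v(B')-v(B)=v(b_-)-v(b_+).
\end{aligned}
$$

Subtracting gives $g_e(u)-g_e(v)\le k\|u-v\|_\infty$. The same holds with $u$ and $v$ interchanged. $\square$

### A.2 Confidence Intervals

Let $\xi$ be the event that $|\bar w_t(e)-w(e)|\le\mathrm{rad}_t(e)$ for every arm $e$ and every round $t$ that the algorithm reaches.

**Lemma 2.** $\Pr[\xi]\ge1-\delta$.

*Proof.* Draw an infinite sequence of samples for each arm in advance, and let the pulls reveal them in order. By the sub-Gaussian tail bound, the mean of the first $s$ samples of arm $e$ differs from $w(e)$ by more than $\varepsilon$ with probability at most $2\exp(-s\varepsilon^2/(2R^2))$. At $\varepsilon_s=R\sqrt{2\log(4ns^3/\delta)/s}$ this bound equals $\delta/(2ns^3)$, whose sum over all $e\in[n]$ and $s\ge1$ is less than $\delta$. If none of these deviations occurs, then $\xi$ holds, because $T_t(e)\le t$ gives $\varepsilon_{T_t(e)}\le\mathrm{rad}_t(e)$. $\square$

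### A.3 Main Lemma

**Lemma 3.** *Suppose that $\xi$ occurs.*

*(a) If CLUCB stops in round $t$, then $M_t=M_*$.*

*(b) If CLUCB pulls arm $e$ in round $t$, then $\Delta_e\le3k\,\mathrm{rad}_t(e)$.*

*Proof.* We may assume that $M_t=\emptyset$. To see this, replace each set $S$ by $S'=S\triangle M_t$, and each weight vector $v$ by the vector $v'$ obtained by negating its coordinates in $M_t$. Leave the radii as they are. Then $v'(S')=v(S)-v(M_t)$, so maximizers correspond and each $g_e$ changes at most by an overall sign. Symmetric differences and the distances $|u(i)-v(i)|$ are unchanged. In particular, the gaps, the confidence bounds and Eq. (4) are all preserved.

Put $D=\tilde M_t$ and drop the subscript $t$. Steps 1–3 of the algorithm and the event $\xi$ now give

$$w\le\tilde w=\bar w+\mathrm{rad},\qquad \bar w(S)\le0,\qquad \tilde w(S)\le\tilde w(D)\qquad\text{for all }S\in\mathcal M.$$

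(a) Stopping means that $\tilde w(D)=0$. Then $w(S)\le\tilde w(S)\le0=w(M_t)$ for all $S\in\mathcal M$, so $M_t=M_*$.

(b) By the sampling rule, $e\in D$ and $r=\mathrm{rad}(e)$ is the largest radius on $D$. In particular $e$ is free. Define three vectors by the following table.

$$
\begin{array}{c|ccc}
 & x & y & z\\\hline
\text{on }D & \tilde w & \tilde w & \bar w\\
\text{outside }D & w & \min(w,\bar w) & \min(w,\bar w)
\end{array}
$$

The pairs $w,x$ and $y,z$ differ only on $D$, so $\|w-x\|_\infty\le2r$ and $\|y-z\|_\infty\le r$.

We have $y\le x\le\tilde w$, with equality on $D$. So $D$ maximizes both $x$ and $y$ over $\mathcal M$, and for both vectors the first maximum in Eq. (1) equals $\tilde w(D)$. The second maximum is no larger for $y$ than for $x$. Hence $0\le g_e(x)\le g_e(y)$.

Likewise $z\le\bar w$, so $\emptyset$ maximizes $z$ over $\mathcal M$, and hence $g_e(z)\le0$. Applying Eq. (4) twice, we obtain

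$$\Delta_e=|g_e(w)|\;\le\;g_e(x)+2kr\;\le\;g_e(y)+2kr\;\le\;g_e(z)+3kr\;\le\;3kr.\qquad\square$$

### A.4 Proof of Theorem 1

By Lemma 2 we may assume that $\xi$ occurs. By Lemma 3(a), the only possible output is then $M_*$.

Let $t$ be any round that the algorithm reaches. If $T_t(e)\ge2$, the latest pull of $e$ took place in a round $s<t$ with $T_s(e)=T_t(e)-1$. Lemma 3(b), applied to round $s$, gives

$$T_t(e)\le1+18R^2k^2\Delta_e^{-2}\log(4nt^3/\delta).\tag{5}$$

This bound is trivial if $T_t(e)=1$. Sum it over all arms, and use $4nt^3/\delta\le(2nt/\delta)^3$ and then $\log a\le a$ with $a=t/(108\tilde{\mathbf H})$. We get

$$t\;\le\;n+54\,\tilde{\mathbf H}\log(2nt/\delta)\;\le\;n+54\,\tilde{\mathbf H}\log(216\,n\tilde{\mathbf H}/\delta)+\frac t2.$$

So every round reached satisfies $t\le2n+108\,\tilde{\mathbf H}\log(216\,n\tilde{\mathbf H}/\delta)$. The algorithm therefore stops, and Eq. (3) holds. $\square$

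*Proof of Corollary 1.* The proof of Lemma 3(b) applies Eq. (4) only to the pulled arm $e$. Hence Lemma 3(b) and Eq. (5) hold for free arms with $L_e$ in place of $k$. Every other arm is pulled exactly once. The summation is unchanged. $\square$
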